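# What Does the Marginal DRO Estimator Estimate?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duchi, Hashimoto and Namkoong control worst-case subpopulation risk with a convex program in which examples may ship loss to one another at a price that grows with distance. We determine what this program computes. On the cube $[0,1]^d$, the worst-case error of its $L^p$ version under the best tuning has exact order $\min\{1,\sqrt d\,n^{-1/d}\}^{1-1/p}$, uniformly in $d\ge3$. For latent mixtures with $(\log n)/d\to\beta$, its objective approaches, uniformly over all loss vectors, the same program with Sinkhorn distances between latent components in place of distances between examples. These distances need not vanish on the diagonal, and they act as an unmeasured confounder. For finite mixtures, the method is consistent exactly when $\beta$ reaches the entropy of the features. Making transport compulsory yields a convex procedure with a faster rate that also tolerates high-dimensional noise.

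## 1 Introduction

A model with low average loss can serve a minority poorly, and the minority is often unlabeled. Duchi, Hashimoto and Namkoong [5], henceforth DHN, therefore minimize the largest expected loss over covariate subpopulations of mass at least $\alpha$. They call this marginal distributionally robust optimization (DRO). With conditional risk $\mu_\theta(x)=\mathbb E[\ell(\theta;X,Y)\mid X=x]$ and losses in $[0,1]$, put

$$R_p(\theta)=\min_{\eta\in[0,1]}\Big\{\eta+\alpha^{-1}\big(\mathbb E(\mu_\theta(X)-\eta)_+^p\big)^{1/p}\Big\}.\tag{1}$$

The worst-case subpopulation risk is $R=R_1$, and $R\le R_p$.

Using observed losses in place of $\mu_\theta$ gives *joint* DRO, which mistakes unlucky labels for a subpopulation. DHN avoid this by letting nearby examples share their losses through a transport plan. They prove a slow convergence rate, yet report good performance in high dimensions. They conjecture that a dimension-free one-sided bound is responsible.

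In high dimensions, however, no example is near any other. We ask: **what does the transport program compute as a function of how far apart the examples are, and when is that the marginal risk?**

### 1.1 Overview of results

Section 3 gives the exact worst-case rate. Let $r=\sqrt d\,n^{-1/d}$, the nearest-neighbor scale on the cube. For $L$-Lipschitz conditional risks, the error has order

$$\min\{1,Lr\}^{1-1/p}.$$

For fixed $d$ this is $n^{-(p-1)/(pd)}$. Optimizing the bound in [5, Theorem 1] gives only $n^{-(p-1)/((p+1)(d+1))}$. Our lower bound holds for all tunings at once, so cross-validation cannot improve the rate.

Section 4 gives the high-dimensional limit at every exponential or subexponential sample size. When the subpopulations differ in few features, as in DHN's simulation design, the limit does not use the covariates' geometry at all. For moderate tunings it is the mean loss plus a multiple of the mean absolute deviation.

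Section 5 shows that these failures come from the estimator. Requiring every example to ship all of its loss gives the rate $n^{-1/(d+2)}$ and keeps a dimension-free upper bound. It is also consistent on high-dimensional mixtures where no tuning of the original program is.

### 1.2 Related work

**Worst-case subpopulations.** Srivastava et al. [18] reuse the transport program with annotated features. Li et al. [14] evaluate worst-case risk through a fitted conditional risk, and Setlur et al. [17] limit the adversary's description length. We know of no sharp rate or limit theorem for the transport program. Hu et al. [10] show that joint DRO reduces to empirical risk minimization (ERM) for zero-one loss.

**Large function classes.** Least squares and related methods can be suboptimal over non-Donsker classes [2, 12]. Our exponent $1/(2d)$ at $p=2$ is the one suggested by the entropy calculation of Birgé and Massart [2]. Our upper bound uses Dudley's dyadic argument [6].

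**High-dimensional geometry.** Concentration of pairwise distances is classical [7, 9], and it underlies the case $\beta=0$. Cuturi [4] introduced transport distances with a mutual information constraint, which also arise in source coding [16]. Step 2 of Section A.3 adapts an idea of Bai, Wu and Özgür [1], who combine such distances with Marton's method [15]. Comparing spaces through their Lipschitz functions is due to Gromov [8].

**Balanced neighborhoods.** The plan in Section 5 is a fractional $b$-matching [11]. Landa et al. [13] observed that doubly stochastic normalization cancels heteroskedastic noise.

## 2 The Transport Estimator

Fix $\alpha\in(0,\frac12]$ and $p\in(1,2]$, and set $s=p-1$ and $q=p/(p-1)\ge2$. For a vector $v$ indexed by the sample, $\mathbb E_nv$ is its average and $\|v\|_p=(\mathbb E_n|v|^p)^{1/p}$. The unadorned norm is Euclidean. Define

$$\widehat\Phi_K(v)=\sup\big\{\mathbb E_n[hv]:\ h\ge0,\ \|h\|_q\le1,\ |h_i-h_j|\le K\|X_i-X_j\|^s\big\},\tag{2}$$

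$$\widehat V_{K,\tau}(\ell)=\min_{\eta\in[0,1]}\Big\{\eta+\alpha^{-1}\max\big(\widehat\Phi_K(\ell-\eta),\tau\big)\Big\}.\tag{3}$$

The estimator $\widehat\theta$ minimizes $\widehat V_{K,\tau}(\ell_\theta)$, where $\ell_\theta$ is the vector of observed losses.

DHN take $K=L^s/\epsilon$ and $\tau=\epsilon^{q-1}$; we let the two vary separately. In the dual of (2), moving a unit of loss from $i$ to $j$ costs $K\|X_i-X_j\|^s$. (Their displayed dual has an extra factor $(p-1)^{1/p}$, equal to one at $p=2$. We use their primal definition.) With $\tau=0$, the choice $K=0$ is ERM and $K=\infty$ is joint DRO.

**Assumption A1.** Losses lie in $[0,1]$.

**Assumption A2.** Each $\mu_\theta$ is $L$-Lipschitz.

Let $N$ be the size of a smallest $1/n$-net of the loss class in the supremum norm, and let $\Delta_n=\sqrt{\log(nN)/n}$. Throughout, $n\ge2$ and $C$ denotes a universal constant.

## 3 Exact Rates for the $L^p$ Variational Problem

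A *modulus* is a nondecreasing concave function $\omega$ with $\omega(0)=0$.

**Theorem 1.** *Let $\mathcal X=[0,1]^d$ with $d\ge3$, let $L\ge1$, and put $r=\sqrt d\,n^{-1/d}$.*

*(a) Let A1 and A2 hold. With $t=(Lr)^{1/q}$, $K=(L/t)^s$ and $\tau\in[0,t]$,*

$$\mathbb E\sup_\theta\big|\widehat V_{K,\tau}(\ell_\theta)-R_p(\theta)\big|\le\frac C\alpha\big((Lr)^{1/q}+\Delta_n\big).$$

*Hence $\mathbb E R_p(\widehat\theta)-\inf R_p$ is at most twice this bound.*

*(b) Let $\Theta=[0,1]$ and $\ell(\theta;x,y)=(1-\theta)y_0+\theta y_1$. There are $c,n_0>0$, depending only on $(p,\alpha)$, such that for every $n\ge n_0$ some distribution satisfying A1 and A2 has the following property. With probability at least $3/4$, for all $K\ge0$ and $\tau\in[0,\frac12]$, every minimizer satisfies*

$$R(\widehat\theta)-\inf_\theta R_p(\theta)\ge c\min\{1,Lr\}^{1/q}.$$

*(c) If the cost in (2) is $\omega(\|X_i-X_j\|)$, then (b) holds simultaneously for all moduli $\omega$, with exponent $1/2$ in place of $1/q$.*

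See Section A.2 for the proof. The left side in (b) is at most the excess risk for either $R$ or $R_p$. In particular, the rate $n^{-(p-1)/(d+1)}$, which DHN obtain for fixed $\epsilon$ up to an additive error, cannot hold uniformly when $(p-1)d>1$.

The mechanism is simple for $L=1$. Canceling unit label noise between neighbors costs about $Kr^s$. A genuine ripple in the conditional risk, of height and width $t$, is cheaply flattened unless $Kt^s\gtrsim1$. Once $K$ is large enough to preserve the ripple, the bill for the noise exceeds the ripple's height whenever $t\lesssim r^{1/q}$.

## 4 The Estimator in High Dimensions

We now give each example a latent feature distribution. Rescaling the covariates only changes $K$, so we normalize them by $\sqrt d$.

**Assumption A3.** The triples $(\nu_i,Z_i,X_i)$ are i.i.d. Here $\nu_i$ is a random probability measure on $\mathbb R$ with finite second moment, whose law does not depend on $d$. Given $\nu_i$, the coordinates of $\sqrt d\,Z_i\in\mathbb R^d$ are i.i.d. with law $\nu_i$. Finally, $\|X_i-Z_i\|\to0$ in probability as $d\to\infty$.

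By de Finetti's theorem, this covers every infinite exchangeable sequence of square-integrable features. The last clause allows, for example, arbitrary bounded changes to $o(d)$ features.

### 4.1 The limiting program

Cuturi's *Sinkhorn distance* with information budget $\beta$ is

$$D_\beta(\nu,\nu')=\inf\big\{(\mathbb E|W-W'|^2)^{1/2}:\ W\sim\nu,\ W'\sim\nu',\ I(W;W')\le\beta\big\}.$$

For Gaussians with means $m,m'$ and standard deviations $\sigma,\sigma'$, the jointly Gaussian coupling has the least information at a given correlation. Therefore

$$D_\beta^2=(m-m')^2+\sigma^2+\sigma'^2-2\sigma\sigma'\sqrt{1-e^{-2\beta}}.$$

Define $\overline\Phi_K$ and $\overline V_{K,\tau}$ by replacing $\|X_i-X_j\|$ with $D_\beta(\nu_i,\nu_j)$, for $i\ne j$, in (2) and (3).

**Theorem 2.** *Let A3 hold, and let $n,d\to\infty$ with $(\log n)/d\to\beta\in[0,\infty)$. For every $K_0<\infty$,*

$$\sup_{K\le K_0}\ \sup_{\tau\ge0}\ \sup_{\ell\in[0,1]^n}\big|\widehat V_{K,\tau}(\ell)-\overline V_{K,\tau}(\ell)\big|\to0\quad\text{in probability}.$$

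*If $D_\beta(\nu_1,\nu_1)>0$ almost surely, the first supremum may run over all $K$.*

See Sections A.3 and A.4 for the proof. Because it covers every loss vector, the theorem applies to any model class and to data-dependent tuning.

### 4.2 Dimension as confounding

Two examples from the same component must pay $KD_\beta(\nu,\nu)^s$ to exchange a unit of loss. DHN introduce such a fixed toll deliberately, in their separate estimator for unmeasured confounding. Here it appears without any confounder.

Let $J_{\kappa,\tau}$ be (3) with the Hölder constraint replaced by $\max h-\min h\le\kappa$. This is their confounded estimator with Lipschitz constant zero.

**Corollary 1.** *In Theorem 2, suppose $\nu_i\equiv\nu$ is nonatomic, and put $\kappa=KD_\beta(\nu,\nu)^s$. Then $\widehat V_{K,\tau}(\ell)-J_{\kappa,\tau}(\ell)\to0$ in probability, uniformly in $(K,\tau,\ell)$. On zero-one losses, $J_{\kappa,\tau}$ is a nondecreasing function of the error rate. For $\kappa\le\alpha$ and all $\ell\in[0,1]^n$,*

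$$J_{\kappa,0}(\ell)=\mathbb E_n\ell+\frac{\kappa}{2\alpha}\,\mathbb E_n|\ell-\mathbb E_n\ell|.$$

The covariate design of DHN's simulation, one informative feature among uniform ones, satisfies this hypothesis. In the limit, any advantage over ERM and joint DRO comes from interpolating between the two, since $J$ sees only the histogram of losses. The result is asymptotic and does not settle what happens at their $d=50$.

Call the method *consistent* if some deterministic sequence $K_d$ gives $\widehat V_{K_d,0}-R_p\to0$ in probability for every sequence of losses satisfying A1 and A2 with $L=1$. Labels are drawn from $X$ alone. Let $H$ denote Shannon entropy, which is infinite for laws that are not discrete.

**Corollary 2.** *In Theorem 2, let $X_i=Z_i$, and let $\nu_i$ take distinct values $\lambda_1,\dots,\lambda_m$ with positive probabilities, where $m\ge2$. The method is consistent if and only if $\beta\ge\max_aH(\lambda_a)$.*

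See Section A.5 for both proofs. A discrete component has about $e^{Hd}$ typical feature vectors. The threshold is therefore the exponential rate at which most covariates begin to have exact replicates, which the program was designed to do without.

## 5 Risk Bounds via Compulsory Transport

If every example must ship all of its loss and receive an equal share, a fixed toll no longer affects the plan. For $1\le k<n$, let $S$ attain

$$\widehat r^{\,2}=\min\Big\{\frac1n\sum_{i,j}S_{ij}\|X_i-X_j\|^2:\ S\text{ doubly stochastic},\ S_{ii}=0,\ S_{ij}\le\frac1k\Big\}.$$

This linear program is solved once, without labels. For $p\in[1,2]$, minimize

$$\widetilde V(\theta)=\min_{\eta\in[0,1]}\big\{\eta+\alpha^{-1}\|(S\ell_\theta-\eta)_+\|_p\big\}.$$

This objective is convex for convex losses, and $p=1$ targets $R$ itself.

**Theorem 3.** *Let A1 and A2 hold.*

*(a) For every covariate distribution,*

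$$\mathbb E\sup_\theta\big(R_p(\theta)-\widetilde V(\theta)-L\widehat r/\alpha\big)_+\le C\Delta_n/\alpha.$$

*(b) Suppose $X=U+\sigma(U)G/\sqrt d$, where $G\sim N(0,I_d)$ is independent of $U$ and $\sigma$ is 1-Lipschitz with values in $[0,\bar\sigma]$. Suppose $U$ lies on a curve $\gamma:[0,1]\to\mathbb R^d$ with $\|\gamma(a)-\gamma(b)\|\le B|a-b|^{1/m}$, where $m\ge2$. If $\bar\sigma=0$ or $\log n\le d$, then*

$$\mathbb E\sup_\theta|\widetilde V(\theta)-R_p(\theta)|\le\frac C\alpha\Big\{LB\Big(\frac kn\Big)^{1/m}+\frac1{\sqrt k}+L\bar\sigma\Big(\frac{\log n}d\Big)^{1/4}+\Delta_n\Big\}.$$

See Section A.6 for the proof. By Hilbert's space-filling curve, every Lipschitz image of an $m$-dimensional cube is such a curve.

With $\bar\sigma=0$, $m=d$ and $k\asymp n^{2/(d+2)}$, we recover the classical local averaging rate $n^{-1/(d+2)}$, which Theorem 1 rules out for the original program. With $\bar\sigma>0$, the noise term decreases with the ambient dimension. For a finite Gaussian location mixture as in Corollary 2, this procedure is consistent whenever $n\to\infty$ and $\log n=o(d)$. The original program is inconsistent even with $n=e^{\beta d}$, for every $\beta$.

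## A Proofs

### A.1 Preliminaries

In suprema over $(\theta,\eta)$ we pass to $1/n$-nets, at a cost of $C/(\alpha n)$. We use convex concentration [3, Theorem 6.10]: a convex 1-Lipschitz function of independent $[0,1]$-valued variables exceeds its mean by $x$ with probability at most $e^{-x^2/2}$.

**Lemma 1.** *For $p\in[1,2]$,*

$$\mathbb E\sup_{\theta,\eta\in[0,1]}\Big|\|(\mu_\theta-\eta)_+\|_p-\big(\mathbb E(\mu_\theta(X)-\eta)_+^p\big)^{1/p}\Big|\le C\Delta_n.$$

*Proof.* Let $T=(\mu_\theta(X)-\eta)_+^p$. Bernstein's inequality gives $|\mathbb E_nT-\mathbb ET|\le\sqrt{2x\mathbb ET/n}+x/n$ with probability at least $1-2e^{-x}$. Considering separately whether $\mathbb ET\ge x/n$, we get $|\sqrt{\mathbb E_nT}-\sqrt{\mathbb ET}|\le3\sqrt{x/n}$. The map $y\mapsto y^{2/p}$ is 2-Lipschitz on $[0,1]$. Take a union bound and integrate. ∎

**Lemma 2.** *Let $d\ge3$, and let $(X_i,T_i)\in[0,1]^d\times[-1,1]$ be independent. There is a random variable $\Xi$ with $\mathbb E\Xi\le19$ such that, for every modulus $\omega$ and every $h:[0,1]^d\to\mathbb R_+$ with modulus of continuity $\omega$ and $\inf h\le1$,*

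$$\Big|\frac1n\sum_i\big(h(X_i)T_i-\mathbb E[h(X_i)T_i]\big)\Big|\le\Xi\,\big(n^{-1/2}+\omega(r)\big).$$

*Proof.* Let $J=\lfloor(\log_2n)/d\rfloor$, so that $\sqrt d\,2^{-J}\le2r$. Let $h_j(x)$ be the infimum of $h$ on the dyadic cube of side $2^{-j}$ containing $x$. Then $h_0\in[0,1]$, and concavity of $\omega$ gives

$$0\le h_j-h_{j-1}\le2^{J-j+2}\omega(r),\qquad0\le h-h_J\le2\omega(r).$$

Let $\Xi_j$ be the sum, over cubes $Q$ of level $j$, of the absolute deviations with $1_Q$ in place of $h$. By Cauchy–Schwarz, $\mathbb E\Xi_j\le\sqrt{2^{jd}/n}\le2^{-3(J-j)/2}$. Take $\Xi=\sqrt n\,\Xi_0+4+\sum_{j=1}^J2^{J-j+2}\Xi_j$. ∎

A vector $h$ feasible in (2) with cost $\omega$ extends to a function as in Lemma 2, namely $x\mapsto\min_i\{h_i+\omega(\|x-X_i\|)\}$.

We also need a lower bound on (3). Let $w\ge0$ satisfy the pairwise constraints in (2), with $\mathbb E_nw=1$ and $\|w\|_q\le1/\alpha$. Then $w/\|w\|_q$ is feasible. Bound the maximum in (3) below by the convex combination with weight $\alpha\|w\|_q$ on its first entry. The variable $\eta$ cancels, leaving

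$$\widehat V(\ell)\ge\mathbb E_n[w\ell]+\tau\big(\alpha^{-1}-\|w\|_q\big).\tag{4}$$

The same argument applies to $\overline V$.

### A.2 Proof of Theorem 1

**Upper bound.** Let $A=\|(\mu_\theta-\eta)_+\|_p$. Hölder's inequality gives $0\le\widehat\Phi_K(\mu_\theta-\eta)\le A$. If $A\ge t$, then $h=(\mu_\theta-\eta)_+^s/A^s$ is feasible and attains $A$. In either case,

$$\big|\max(\widehat\Phi_K(\mu_\theta-\eta),\tau)-A\big|\le t.$$

Replacing $\mu_\theta$ by $\ell_\theta$ changes $\widehat\Phi_K$ by at most $\Gamma_\theta=\sup_h|\mathbb E_n[h(\ell_\theta-\mu_\theta)]|$, the supremum being over feasible $h$.

Condition on the covariates. Lemma 2 bounds the mean of $\Gamma_\theta$ by $19(n^{-1/2}+Kr^s)$, and $Kr^s=t$. Since $\|h\|_2\le1$, the variable $\Gamma_\theta$ is a convex $n^{-1/2}$-Lipschitz function of the losses. Thus $\mathbb E\sup_\theta\Gamma_\theta\le C(t+\Delta_n)$, and Lemma 1 completes (a).

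**The hard instance.** We prove (b) and (c) together. Let $a=s$ for (b) and $a=1$ for (c). Every cost under consideration is a modulus with $\omega(yx)\le y^a\omega(x)$ for $y\ge1$.

Put $\rho=\min\{1,Lr\}$. For a small $c_2\le1/4$, choose $t$ with $L/(4t)$ an integer and

$$\tfrac12c_2\rho^{a/(1+a)}\le t\le c_2\rho^{a/(1+a)}.$$

Then $t\ge\frac12c_2n^{-1/6}$, and

$$\Lambda:=1+\big(t/(Lr)\big)^a\le2\rho^{-a/(1+a)}\le2c_2/t.\tag{5}$$

Let $X$ be uniform. Let $u(x)$ be a triangle wave in $x_1$ with slope $\pm L$, range $[-t,t]$ and period $4t/L$. With $\xi$ an independent random sign, set

$$Y_0=\tfrac12+u(X),\qquad Y_1=\tfrac12+\tfrac t4+\tfrac\xi4.$$

The variable $u(X)$ is uniform on $[-t,t]$. Using the subpopulation $\{u>0\}$,

$$R(\theta)\ge\tfrac12+(1-\theta)\tfrac t2+\theta\tfrac t4=R_p(1)+(1-\theta)\tfrac t4.$$

It suffices to show that $\widehat V(\ell_\theta)>\widehat V(\ell_0)$ for all $\theta\ge\frac12$.

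**A good event.** Let $I$ index the points with no other sample point within distance $r/12$. A ball of that radius has volume at most $n^{-1}(\sqrt{2\pi e}/12)^d\le0.05/n$. Markov's inequality gives $|I|\ge n/2$ with probability at least $0.9$.

Apply Lemma 2 with $T=u(X)/t$. Then $\Xi\le400$ with probability at least $0.95$. For $n\ge n_0$, Chebyshev's inequality gives $|\mathbb E_n\xi|,|\mathbb E_nu|\le t/100$ with probability at least $0.95$. We work on the intersection of these events, which does not depend on $(\omega,\tau)$.

Put $b=\frac12+\tau(\alpha^{-1}-1)$. Taking $\eta=\frac12-\tau$ in (3) and using $\mathbb E_nh\le1$,

$$\widehat V(\ell_0)\le b+\widehat\Phi(u)/\alpha\le b+t/\alpha.\tag{6}$$

A shift by half a period reverses the sign of $u$. Hence $|\int hu|\le t\,\omega(t/L)\le t\Lambda\omega(r)$ for every $h$ with modulus $\omega$, and Lemma 2 gives

$$\widehat\Phi(u)\le401\,t\big(n^{-1/2}+\Lambda\omega(r)\big).$$

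Set $c_0=\alpha/(64\cdot401)$, and take $n_0\ge c_0^{-2}$.

**Cheap transport: $\Lambda\omega(r)\le c_0$.** Here (6) gives $\widehat V(\ell_0)\le b+t/32$. For $\theta\ge\frac12$, inequality (4) with $w\equiv1$ gives $\widehat V(\ell_\theta)\ge b+t/8-t/50$, which is larger.

**Costly transport: $\Lambda\omega(r)>c_0$.** Let $\zeta_i=\xi_i1\{i\in I\}$ and

$$w=1+\kappa(\zeta-\mathbb E_n\zeta),\qquad\kappa=c_1/\Lambda,\quad c_1\le c_0/24.$$

Entries of $w$ differ only if one index lies in $I$, and then by at most $2\kappa\le\omega(r)/12\le\omega(r/12)$. Also $0\le w\le2$, so (4) applies.

Since $\mathbb E_nw=1$, Taylor's theorem gives $\|w\|_q\le1+C_q\kappa^2$. Choose $c_1$ so that $C_qc_1\le1/32$. We have $\mathbb E_n[w\xi]\ge\kappa/2-2|\mathbb E_n\xi|$, so for $\theta\ge\frac12$,

$$\widehat V(\ell_\theta)\ge b+\frac\kappa{16}-2t-C_q\kappa^2\ge b+\frac\kappa{32}-2t.$$

By (5), $\kappa\ge c_1t/(2c_2)$. For $c_2$ small in terms of $(p,\alpha)$, the right side exceeds $b+t/\alpha$. Comparing with (6) finishes the proof. ∎

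### A.3 The geometry of the sample

Write $\mathsf W_2$ for the quadratic Wasserstein distance. Write $P_\lambda$ for the law of $d^{-1/2}$ times a vector of $d$ independent $\lambda$-distributed coordinates.

**Lemma 3.** *We have $\mathsf W_2\le D_\beta$ and*

$$D_\beta(\nu,\nu'')\le D_\beta(\nu,\nu')+\mathsf W_2(\nu',\nu'').$$

*In particular, $D_\beta$ satisfies the triangle inequality. The infimum defining it is attained, and $\beta\mapsto D_\beta$ is continuous on $[0,\infty)$.*

*Proof.* The first inequality is immediate. For the second, glue the couplings into a Markov chain and use data processing and Minkowski's inequality. Couplings form a weakly compact set on which cost and information are lower semicontinuous. This gives attainment and right continuity. Information is convex on this set, so $D_\beta^2$ is convex in $\beta$, hence continuous on $(0,\infty)$. ∎

**Lemma 4.** *Fix $\lambda$ and $\varepsilon>0$. Uniformly over sets $F$ with $P_\lambda(F)\ge\varepsilon$, there are couplings of $U\sim P_\lambda$ and $V\sim P_\lambda(\cdot\mid F)$ with $\mathbb E\|U-V\|^2\to0$ as $d\to\infty$.*

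*Proof.* Marton's inequality [15; 3, Chapter 8] states that a product $P$ of $d$ laws and any law $Q$ can be coupled with expected fraction of unequal coordinates at most $\sqrt{\mathrm{KL}(Q\|P)/(2d)}$. Here $Q\le P_\lambda/\varepsilon$, so for every $M$,

$$\mathbb E\|U-V\|^2\le4M^2\sqrt{\frac{\log(1/\varepsilon)}{2d}}+2\Big(1+\frac1\varepsilon\Big)\int_{|w|>M}w^2\,d\lambda.$$

Let $d\to\infty$ and then $M\to\infty$. ∎

**Proposition 1.** *In the setting of Theorem 2, for each $\delta>0$ there are an integer $m$ and numbers $D_{ab}\ge0$ with the following property. With probability tending to one, there are disjoint sets $G_1,\dots,G_m$ covering at least $(1-\delta)n$ indices such that:*

1. *$|D_\beta(\nu_i,\nu_j)-D_{ab}|\le\delta$ for $i\in G_a$ and $j\in G_b$;*
2. *$\|X_i-X_j\|\ge D_{ab}-\delta$ for distinct $i\in G_a$ and $j\in G_b$;*
3. *any $A\subset G_a$ and $B\subset G_b$ of size $k=\lceil\delta n/m\rceil$ contain $i\in A$ and $j\in B$ with $\|X_i-X_j\|\le D_{ab}+\delta$.*

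*Proof.* Put $\delta'=\delta/8$. By separability, there are $\lambda_1,\dots,\lambda_m$ such that $\nu_i$ is within $\mathsf W_2$-distance $\delta'$ of the nearest one, $\lambda_{a(i)}$, with probability at least $1-\delta'$. Set $D_{ab}=D_\beta(\lambda_a,\lambda_b)$.

Coupling each coordinate optimally produces vectors $U_i$ that, given the labels $a(i)$, are independent with laws $P_{a(i)}$. By the law of large numbers, with probability tending to one, all but $3\delta'n$ indices satisfy

$$\mathsf W_2(\nu_i,\lambda_{a(i)})\le\delta'\quad\text{and}\quad\|X_i-U_i\|\le2\delta'.$$

Discard the others and group the rest by label. Lemma 3 gives item 1. It remains to prove items 2 and 3 for the $U_i$, given the labels, with tolerance $4\delta'$.

**Step 1: few pairs are too close.** Call $U\sim P_a$ *typical* if the empirical law of the coordinates of $\sqrt d\,U$ is within $\delta'$ of $\lambda_a$ in $\mathsf W_2$. This has probability tending to one. Choose $\beta'>\beta$ with $D_{\beta'}(\lambda_a,\lambda_b)\ge D_{ab}-\delta'$ for all $a,b$.

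Let $E$ be the event that independent $U\sim P_a$ and $U'\sim P_b$ are typical and $\|U-U'\|<D_{ab}-3\delta'$. Suppose $\mathbb P(E)\ge e^{-\beta'd}$. Conditional on $E$, let $\pi$ be the law of a uniformly chosen coordinate pair of $\sqrt d\,(U,U')$.

Superadditivity and convexity of relative entropy give $\mathrm{KL}(\pi\|\lambda_a\otimes\lambda_b)\le\beta'$, so $\pi$ has mutual information at most $\beta'$. Its marginals are within $\delta'$ of $\lambda_a$ and $\lambda_b$, by convexity of $\mathsf W_2^2$. Its root mean square cost is below $D_{ab}-3\delta'$. Lemma 3 then gives $D_{\beta'}(\lambda_a,\lambda_b)<D_{ab}-\delta'$, a contradiction.

Hence $\mathbb P(E)\le e^{-\beta'd}=o(1/n)$. Discarding atypical points and points in such pairs removes $o(n)$ indices in expectation. This proves item 2.

**Step 2: large sets contain many close pairs.** Let $\varrho=D_{ab}+2\delta'$ and fix $\varepsilon>0$. Define

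$$v_d=\inf_{P_a(F),\,P_b(F')\ge\varepsilon}(P_a\otimes P_b)\big\{(x,x')\in F\times F':\|x-x'\|\le\varrho\big\}.$$

We claim that $nv_d\to\infty$. Choose a coupling of $\lambda_a,\lambda_b$ with root mean square cost at most $D_{ab}+\delta'$ and information $I_0$. By Lemma 3, we may take $I_0<\beta$ if $\beta>0$, and $I_0=0$ otherwise.

Draw $(U,U')$ coordinatewise from this coupling. Use Lemma 4 to form a Markov chain $V-U-U'-V'$ with $V\sim P_a(\cdot\mid F)$ and $V'\sim P_b(\cdot\mid F')$. The law $Q$ of $(V,V')$ gives the set in the definition of $v_d$ probability $1-o(1)$, uniformly in $F,F'$. By data processing,

$$\mathrm{KL}(Q\|P_a\otimes P_b)\le I(V;V')+2\log\tfrac1\varepsilon\le I_0d+2\log\tfrac1\varepsilon.$$

Every event $E$ satisfies $Q(E)\log(1/P(E))\le\mathrm{KL}(Q\|P)+\log2$. Therefore $\log(1/v_d)\le(1+o(1))I_0d+O(1)$, which proves the claim.

It follows from the definition of $v_d$ that, whenever $P_b(F')\ge\varepsilon$,

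$$P_a\big\{x:\ P_b(F'\cap\mathrm{Ball}(x,\varrho))<v_d\big\}<\varepsilon.\tag{7}$$

**Step 3: all subsets at once.** Item 3 is trivial if $A$ and $B$ intersect. Fix disjoint index sets $A,B$ of size $k$, with labels $a,b$. Reveal the points $U_i$, $i\in A$, one at a time. Let $F'$ be the region not yet covered by their $\varrho$-balls.

Call a step a *failure* if $P_b(F')\ge\varepsilon$ beforehand and the new ball removes mass less than $v_d$. By (7), each step fails with conditional probability at most $\varepsilon$.

If $P_b(F')\ge\varepsilon$ at the end, then at least $k-1/v_d\ge k/2$ steps failed, for large $n$. This has probability at most $2^k\varepsilon^{k/2}$. Otherwise, all points indexed by $B$ fall in $F'$ with probability at most $\varepsilon^k$.

There are at most $4^n$ pairs $(A,B)$. Item 3 therefore fails with probability at most $2\cdot8^n\varepsilon^{\delta n/(2m)}$, which tends to zero if $\varepsilon$ was chosen small enough. ∎

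### A.4 Proof of Theorem 2

We first show that nearly feasible weights can be repaired.

**Lemma 5.** *Let $e$ be a pseudometric on the indices, and let $h\ge0$ with $\|h\|_q\le1$. Suppose $|h_i-h_j|\le Ke_{ij}^s+z$ on a set $G$ of at least $(1-\varepsilon)n$ indices, where $0<\varepsilon<1$. Then some $h'$ feasible in (2) with distances $e$ satisfies $\|h-h'\|_1\le z+3\varepsilon^{1/(2q)}$.*

*Proof.* Put $M=\varepsilon^{-1/(2q)}$ and $g_i=\min\{M,\min_{j\in G}(h_j+Ke_{ij}^s)\}$. This vector satisfies all pairwise constraints. On $G$ it lies between $(h\wedge M)-z$ and $h\wedge M$. Thus

$$\|g\|_q\le1+1/M,\qquad\|g-h\wedge M\|_1\le z+M\varepsilon\le z+1/M.$$

Also $\|h-h\wedge M\|_1\le\|h\|_2^2/M\le1/M$. Take $h'=g/(1+1/M)$. ∎

Work on the event of Proposition 1. If $h$ is feasible for $\overline\Phi_K$, items 1 and 2 give

$$|h_i-h_j|\le K\|X_i-X_j\|^s+K(2\delta)^s\quad\text{on }\textstyle\bigcup_aG_a.$$

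Conversely, let $h$ be feasible for $\widehat\Phi_K$. From each group, remove the $k$ indices with the largest values of $h$ and the $k$ with the smallest. Remove the whole group if it has at most $2k$ members. For large $n$, at least $(1-4\delta)n$ indices remain.

Take remaining indices $i\in G_a$ and $j\in G_b$. Item 3, applied to the top set of $G_a$ and the bottom set of $G_b$, gives $i',j'$ with

$$h_i-h_j\le h_{i'}-h_{j'}\le K(D_{ab}+\delta)^s\le KD_\beta(\nu_i,\nu_j)^s+K(2\delta)^s.$$

Apply Lemma 5 in both directions. For all $K\le K_0$ and $v\in[-1,1]^n$,

$$|\widehat\Phi_K(v)-\overline\Phi_K(v)|\le K_0(2\delta)^s+3(4\delta)^{1/(2q)}.$$

Since $\delta$ is arbitrary, the first claim follows.

For the second claim, fix $\varepsilon>0$ and choose $z_0>0$ with $\mathbb P(D_\beta(\nu_1,\nu_1)<2z_0)<\varepsilon$. Given $h\ge0$ with $\|h\|_q\le1$, discard indices with $D_\beta(\nu_i,\nu_i)<2z_0$ or $h_i>1/\varepsilon$. With probability tending to one, this removes at most $2\varepsilon n$ indices for every such $h$.

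The triangle inequality gives $D_\beta(\nu_i,\nu_j)\ge z_0$ on the rest. There $h$ satisfies the pairwise constraints with $K_0=1/(\varepsilon z_0^s)$, so Lemma 5 yields

$$\overline\Phi_{K_0}(v)\ge\|v_+\|_p-3(2\varepsilon)^{1/(2q)}.$$

By the first claim, the same holds for $\widehat\Phi_{K_0}$ up to $o_P(1)$. Both functionals increase with $K$ and are at most $\|v_+\|_p$. They are therefore uniformly close for $K\ge K_0$ as well. ∎

### A.5 Proofs of Corollaries 1 and 2

By attainment in Lemma 3, $D_\beta(\lambda,\lambda)=0$ exactly when the identity coupling is feasible, that is, when $H(\lambda)\le\beta$.

**Corollary 1.** The convergence is now Theorem 2. The functional $J_{\kappa,\tau}$ is symmetric and coordinatewise nondecreasing, which gives the statement on zero-one losses.

For the formula, $\eta=\mathbb E_n\ell$ gives the upper bound, because $\mathbb E_n[h(\ell-\eta)]\le\kappa\,\mathbb E_n(\ell-\eta)_+$. For the lower bound, let $A=\{\ell>\mathbb E_n\ell\}$ and $h=\alpha+\kappa(1_A-\mathbb E_n1_A)$. This vector lies in $[0,1]^n$, is feasible, and gives the stated value for every $\eta$. ∎

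**Corollary 2.** Suppose $D_\beta(\lambda_a,\lambda_a)=0$ for all $a$. Weights feasible for $\overline\Phi_K$ are then constant on components. Distinct components are at positive distance, so for a large fixed $K$ the remaining pairwise constraints are slack with probability tending to one. Hence $\overline V_{K,0}$ is the empirical version of (1) applied to the component averages of the loss.

Apply Lemma 4 to the sets where the conditional risk is at most, and at least, its median within a component. Since that risk is 1-Lipschitz, it is within $o(1)$ of its median in $L^1$. The law of large numbers and Theorem 2 give consistency.

Now suppose $D_\beta(\lambda_a,\lambda_a)>0$ for some $a$. Along a subsequence, either $K_d\to0$ or $K_d\ge K>0$.

In the first case, use the loss $\min\{1,\mathsf W_2(\widehat\nu_x,\lambda_a)\}$, where $\widehat\nu_x$ is the empirical law of the coordinates of $\sqrt d\,x$. It is 1-Lipschitz and converges to a nonconstant function of the component. By Theorem 2, $\widehat V$ converges to the mean of that function, while $R_p$ has a strictly larger limit.

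In the second case, let the loss be an independent fair coin, so $R_p=\frac12$. Put $\zeta_i=(2\ell_i-1)1\{\nu_i=\lambda_a\}$ and $w=1+\kappa(\zeta-\mathbb E_n\zeta)$. Since $\min_bD_\beta(\lambda_a,\lambda_b)>0$, inequality (4) applies to $\overline V_{K,0}$ for a small fixed $\kappa$. It gives

$$\overline V_{K,0}\ge\tfrac12+\tfrac\kappa2\,\mathbb P(\nu_1=\lambda_a)-o_P(1).$$

Theorem 2 and monotonicity in $K$ rule out consistency. ∎

### A.6 Proof of Theorem 3

Both $S$ and $S^\top$ are contractions in $\|\cdot\|_2$.

**Part (a).** Condition on the covariates. For each $(\theta,\eta)$ in the net, choose $h\ge0$ in the dual unit ball with $\mathbb E_n[h(S\mu_\theta-\eta)]=\|(S\mu_\theta-\eta)_+\|_p$. Jensen's inequality gives $\|S\mu_\theta-\mu_\theta\|_2\le L\widehat r$, so

$$\|(S\ell_\theta-\eta)_+\|_p\ge\|(\mu_\theta-\eta)_+\|_p-L\widehat r+\mathbb E_n[(S^\top h)(\ell_\theta-\mu_\theta)].$$

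Since $\|S^\top h\|_2\le1$, Hoeffding's inequality and a union bound control the last term by $C\Delta_n$ in expectation. Lemma 1 finishes the proof.

**Part (b).** We may assume $\Delta_n\le1$. Let $g_\theta(u)=\mathbb E\mu_\theta(u+\sigma(u)G/\sqrt d)$, which is $2L$-Lipschitz. Put $T(S)=n^{-1}\sum_{i,j}S_{ij}\|U_i-U_j\|^2$. By Lemma 1, it suffices to bound

$$\|S\ell_\theta-\mu_\theta\|_2\le\|S(\ell_\theta-\mu_\theta)\|_2+2\|\mu_\theta(X)-g_\theta(U)\|_2+2L\sqrt{T(S)}.\tag{8}$$

Given the covariates, the first term has second moment at most $n^{-1}\sum S_{ij}^2\le1/k$. Convex concentration bounds its expected supremum by $k^{-1/2}+C\Delta_n$.

Given the $U_i$, the norm in the second term has mean at most $L\bar\sigma/\sqrt d$, by the Gaussian Poincaré inequality. It is $L\bar\sigma/\sqrt{nd}$-Lipschitz in the Gaussian variables. Its expected maximum over the net is therefore at most $CL\bar\sigma/\sqrt d$.

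For the third term, order the $U_i$ along $\gamma$ and cut them into consecutive blocks of sizes between $k+1$ and $2k+1$. Let $S^0$ average uniformly over the other members of each block. This matrix is feasible. The block diameters satisfy $\sum\mathrm{diam}^m\le B^m$, so Jensen's inequality gives

$$T(S^0)\le B^2(3k/n)^{2/m}.$$

Write $W_i=X_i-U_i$, and let $e_{ij}$ be a unit vector along $U_i-U_j$. Put

$$M=2\max_{i\ne j}|\langle W_i,W_j\rangle|+2\max_{i\ne j}\langle e_{ij},W_i-W_j\rangle^2.$$

Gaussian and Bernstein tail bounds give $\mathbb EM\le C\bar\sigma^2\sqrt{(\log n)/d}$ when $\log n\le d$, and $M=0$ when $\bar\sigma=0$. For $i\ne j$,

$$\Big|\|X_i-X_j\|^2-\|W_i\|^2-\|W_j\|^2-\|U_i-U_j\|^2\Big|\le\tfrac12\|U_i-U_j\|^2+M.$$

The terms $\|W_i\|^2+\|W_j\|^2$ contribute equally to the cost of every doubly stochastic matrix. Optimality of $S$ therefore gives $T(S)\le3T(S^0)+4M$. Substituting into (8) proves the theorem. ∎
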